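# A Short Proof of the Capacity Theorem for Generalized Push-to-Talk Two-Way Channels with a Symmetry Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this note, we revisit the generalized discrete-memoryless push-to-talk two-way channel of Weng, Alajaji, and Linder. Their symmetry property asks that the one-way channels available to a talking user be weakly symmetric, with a capacity that depends only on whether the other user also talks. Under this property, they showed that Shannon's inner bound is tight and that the capacity region is the convex hull of at most four rate pairs. We derive the whole theorem from one entropy inequality and its equality case. The proof needs no Karush–Kuhn–Tucker conditions, no constrained optimization, and no case distinction among the shapes of the region.

**Index Terms:** Two-way channels, push-to-talk, capacity region, weakly-symmetric channels, time-sharing.

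## I. Introduction

In a two-way channel (TWC) [1], two users send messages to each other at the same time, and each may adapt its inputs to what it has received. Shannon placed the capacity region between an inner bound, evaluated over independent inputs, and an outer bound, evaluated over all joint input distributions. One of his examples is the push-to-talk (PTT) TWC, in which a user can be heard only while the other is silent. Its capacity region is a triangle, attained by taking turns.

A proof for that example by Lagrange multipliers appears in [2, Section 2.5.3], and PTT networks are studied in [3]. Weng, Alajaji, and Linder [4] enlarged Shannon's model to admit larger alphabets, noise, and useful simultaneous transmission. They determined its capacity region under a symmetry property. They also pointed out that the tightness conditions of [1], [5], [6] do not cover their result, since those conditions do not handle channels that need time-sharing.

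The proof in [4] is the only one we know for the generalized model. It first finds the capacity of an auxiliary one-way channel through the Karush–Kuhn–Tucker (KKT) conditions. It then maximizes that channel's mutual information for a prescribed probability of silence. Finally, it applies this maximum state by state and regroups the resulting sums into a convex combination. One of four cases is written out.

Here we prove the same theorem, under the same hypotheses, without these steps. To each pair of input symbols we attach the two amounts by which the output entropies fall short of their maximum values. This pair of *entropy deficits* takes at most four values, each of them an achievable rate pair, and its expectation bounds both mutual informations at once. As in [4], we start from Shannon's two bounds and the textbook capacity formula for weakly-symmetric channels. The formula is reproved in the Appendix.

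Section II sets up the model, and Section III states and proves the theorem. Section IV gives three examples, and Section V concludes.

## II. Preliminaries and Channel Model

### A. General DM-TWCs

Throughout, $(j,k)$ stands for either $(1,2)$ or $(2,1)$, and logarithms are to base 2. A discrete-memoryless (DM) TWC is given by a transition probability $P_{Y_1,Y_2|X_1,X_2}$ on finite alphabets, where user $j$ sends $X_j$ and receives $Y_j$. The users hold independent uniform messages of rates $R_1$ and $R_2$. Each input may depend on the sender's message and past outputs, and each user decodes from its own message and outputs. The capacity region $\mathcal C$ is the closure of the set of rate pairs attainable with vanishing average error probability.

For an input distribution $P=P_{X_1,X_2}$, consider the rectangle
$$
\mathcal R(P)\triangleq[0,\,I(X_1;Y_2|X_2)]\times[0,\,I(X_2;Y_1|X_1)].
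$$
Let $\mathcal C_{\mathrm I}$ be the closed convex hull of the union of these rectangles over product distributions, and let $\mathcal C_{\mathrm O}$ be their union over all distributions. Shannon [1] proved that every DM-TWC satisfies
$$
\mathcal C_{\mathrm I}\subseteq\mathcal C\subseteq\mathcal C_{\mathrm O}. \tag{1}
$$

### B. Generalized DM-PTT-TWCs

We keep the notation of [4]. User $j$ has input alphabet $\{0,\dots,r_j-1\}$ and output alphabet $\{0,\dots,s_j-1\}$, with $r_j\ge3$ and $s_j\ge2$. The input $0$ represents silence. Write $\boldsymbol v_k$ for the uniform distribution on the output alphabet of user $k$.

For each input $x_k$, let $\boldsymbol Q_{j,x_k}$ be an $(r_j-1)\times s_k$ transition matrix, with rows indexed by the nonzero inputs of user $j$, and let $C_{j,x_k}$ be its capacity. In a *generalized DM-PTT-TWC*,
$$
P_{Y_k|X_1,X_2}(\cdot|x_1,x_2)=
\begin{cases}
\boldsymbol v_k, & x_j=0,\\
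\text{row } x_j \text{ of } \boldsymbol Q_{j,x_k}, & x_j\ne0.
\end{cases}
$$
Only these marginals are prescribed, so the two outputs may be dependent given the inputs.

## III. Capacity Region under the Symmetry Property

A transition matrix is *weakly symmetric* if all its rows are permutations of one vector and all its columns have the same sum.

**Channel Symmetry Property** [4]: Every $\boldsymbol Q_{j,x_k}$ is weakly symmetric, and $C_{j,x_k}=C_{j,1}$ whenever $x_k\neq0$.

Weak symmetry enters only through the following standard fact (see [7, Theorem 7.2.1] or the Appendix):
$$
\text{the rows of }\boldsymbol Q_{j,x_k}\text{ average to }\boldsymbol v_k,\text{ and each has entropy }\log s_k-C_{j,x_k}. \tag{2}
$$

Let $\mathcal K$ be the convex hull of the six rate pairs
$$
\begin{aligned}
\boldsymbol R_1^*&=(0,0), & \boldsymbol R_3^*&=(C_{1,0},0), & \boldsymbol R_5^*&=(C_{1,1},0),\\
\boldsymbol R_2^*&=(C_{1,1},C_{2,1}), & \boldsymbol R_4^*&=(0,C_{2,0}), & \boldsymbol R_6^*&=(0,C_{2,1}).
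\end{aligned}
$$
On each axis, only the origin and the point farthest from it are needed. Hence $\mathcal K$ is also the convex hull of the four pairs $\boldsymbol R_1^*$, $\boldsymbol R_2^*$, $\max(\boldsymbol R_3^*,\boldsymbol R_5^*)$, and $\max(\boldsymbol R_4^*,\boldsymbol R_6^*)$, with maxima taken component-wise.

**Theorem 1** ([4, Theorem 1]). *Every generalized DM-PTT-TWC with the channel symmetry property satisfies*
$$
\mathcal C_{\mathrm I}=\mathcal C=\mathcal C_{\mathrm O}=\mathcal K .
$$

The idea is to treat the rate pair as a random vector determined by the inputs. Its expectation is then automatically a convex combination of its values.

*Proof of Theorem 1:* For any input distribution $P$, let $D_j\triangleq C_{j,X_k}\cdot\mathbf 1\{X_j\ne0\}$. By the symmetry property, $(D_1,D_2)$ is given by the table
$$
\begin{array}{c|cc}
 & X_2=0 & X_2\ne0\\ \hline
X_1=0 & \boldsymbol R_1^* & \boldsymbol R_4^*\\
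X_1\ne0 & \boldsymbol R_3^* & \boldsymbol R_2^*
\end{array}
$$
Given both inputs, $Y_k$ has entropy $\log s_k-D_j$. This follows from (2) if $X_j\neq0$ and from the uniformity of $\boldsymbol v_k$ if $X_j=0$. Therefore
$$
I(X_j;Y_k|X_k)=H(Y_k|X_k)-\log s_k+\mathbb E[D_j]\;\le\;\mathbb E[D_j], \tag{3}
$$
with equality if $Y_k$ is uniform given $X_k$.

*Converse.* By (3), $\mathcal R(P)$ lies in the rectangle with corners
$$
(0,0),\qquad \mathbb E[(D_1,0)],\qquad \mathbb E[(0,D_2)],\qquad \mathbb E[(D_1,D_2)].
$$
Each random vector here takes its values among the six $\boldsymbol R_l^*$. So the convex set $\mathcal K$ contains the corners, and hence the rectangle. Thus $\mathcal C_{\mathrm O}\subseteq\mathcal K$.

*Achievability.* Let $P$ be uniform on the input pairs in one cell of the table. A cell is a product set, so the inputs are independent. Given $X_k=x_k$, the distribution of $Y_k$ is either $\boldsymbol v_k$ or the average of the rows of $\boldsymbol Q_{j,x_k}$, which is again $\boldsymbol v_k$ by (2). Equality therefore holds in (3), and the upper-right corner of $\mathcal R(P)$ is the entry of that cell. The four rectangles so obtained contain $\boldsymbol R_1^*,\dots,\boldsymbol R_4^*$, and the one for $\boldsymbol R_2^*$ also contains $\boldsymbol R_5^*$ and $\boldsymbol R_6^*$. Since $\mathcal C_{\mathrm I}$ is convex, $\mathcal K\subseteq\mathcal C_{\mathrm I}$.

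The two inclusions and (1) prove the theorem. ∎

Several ingredients are due to earlier work. The rate pairs, the four input distributions, and the plan of dominating the outer bound by a convex combination all come from [4]. The weights computed there are the probabilities of our four cells, so (3) gives the same numerical bound. Bounding an output entropy by the logarithm of the alphabet size is also a familiar step. It occurs inside [4, Lemma 3] and underlies the capacity formula for additive-noise TWCs [8]. Moreover, $D_j$ is the relative entropy of $P_{Y_k|X_1,X_2}(\cdot|X_1,X_2)$ with respect to $\boldsymbol v_k$. Thus (3) is an instance of the classical duality bound on mutual information (see, e.g., [9]).

The simplification comes from applying this bound directly to the joint input distribution. The one-way channel formed by stacking $\boldsymbol v_k$ on $\boldsymbol Q_{j,x_k}$ is never optimized, so neither the KKT computation [4, Lemma 2] nor the constrained maximization [4, Lemma 3] is needed. Both rates are bounded by expectations under the same $P$, so there are no weights to compute or to match between the two directions. Finally, the argument never compares $C_{j,0}$ with $C_{j,1}$, and so it covers all four cases together.

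## IV. Examples and Discussion

Below, $h$ denotes the binary entropy function.

*Example 1 (Shannon's channel).* Take $r_j=3$ and $s_j=2$. Let $\boldsymbol Q_{j,0}$ be the identity matrix, and let every entry of the other matrices be $1/2$. Then $D_j$ is the indicator that user $j$ talks alone. These two events are disjoint, so (3) gives $R_1+R_2\le1$ immediately.

*Example 2 (a vertex outside the table).* The examples of [4, Section IV] use matrices of the form
$$
\begin{pmatrix}\frac23-t&t&\frac13\\[2pt] t&\frac23-t&\frac13\end{pmatrix},\qquad 0\le t\le\tfrac23,
$$
whose capacity is $\frac23\bigl(1-h(3t/2)\bigr)$ by (2). Their Setting 3 has $C_{1,0}\approx0.2601$, $C_{1,1}=C_{2,0}=2/3$, and $C_{2,1}\approx0.5918$. The capacity region is the trapezoid with vertices $\boldsymbol R_1^*$, $\boldsymbol R_5^*$, $\boldsymbol R_2^*$, and $\boldsymbol R_4^*$. The vertex $\boldsymbol R_5^*$ is not a value of $(D_1,D_2)$, but it is a value of $(D_1,0)$. This is how the corners in the converse take the place of a case analysis.

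*Example 3 (the role of the column sums).* Take $r_j=3$ and $s_j=2$, and let every row of every $\boldsymbol Q_{j,x_k}$ be $(1,0)$. All hypotheses of Theorem 1 hold except the equality of column sums, and $\mathcal K=\{(0,0)\}$. Yet $X_2=0$ and $X_1$ uniform on $\{0,1\}$ achieve $R_1=h(1/4)-1/2>0$. Here the rows have entropy deficit $1$ while the matrices have capacity $0$, so (2) fails. This illustrates the caution in [4] that weak symmetry cannot simply be replaced by optimality of the uniform input.

## V. Conclusions

For generalized DM-PTT-TWCs with the symmetry property of [4], the capacity theorem follows from inequality (3) and its equality case. The proof also shows why dependent inputs do not help on these channels. The bound depends on the input distribution only through the probabilities of the four talk/silence patterns. Time-sharing among independent inputs reproduces any such probabilities and meets the bound.

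## Appendix

We verify (2). Let $\boldsymbol Q$ be an $m\times s$ weakly-symmetric transition matrix with capacity $C$. Its column sums are equal and add up to $m$, so the average of its rows is uniform. Its rows are permutations of one vector, so they have a common entropy $\eta$. Every input distribution then gives $I(X;Y)=H(Y)-\eta\le\log s-\eta$, with equality for the uniform input. Hence $\eta=\log s-C$. ∎
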